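\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mI}{{\bf I}}
\newcommand{\mP}{{\bf P}}
\newcommand{\mQ}{{\bf Q}}
\newcommand{\mS}{{\bf S}}
\newcommand{\mV}{{\bf V}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Decentralized Optimization with Affine Constraints: The Optimal Trade-off between Globally and Locally Dual Approaches}
\author{Claude}
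\date{Autonomous unpublished manuscript}
\titlerunning{The Trade-off between Globally and Locally Dual Approaches}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Agents in a network minimize a sum of smooth strongly convex functions under a common constraint $Bx=0$. The cost of the globally dual method for this problem is governed by the condition number $\kappa$ of the functions. The cost of the locally dual method is governed by their condition number $\kappa_t$ on $\Ker B$, which can be much smaller, but this method needs a basis of $\Ker B$ and a different oracle. We ask how much of its advantage can be obtained from the conventional dual oracle and multiplications by $B$ and $B^\top$. Up to absolute constants, we find all attainable combinations of oracle calls, multiplications and communications for linear-span methods. The saving in communications is free. The saving in multiplications is all or nothing: a method that goes below an explicit threshold needs $\sqrt{\kappa_t}$ times more oracle calls, and at this price it can reach the smallest possible number of multiplications.
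\end{abstract}

\section{Introduction}\label{sec:intro}

An affine constraint removes some directions from an optimization problem. If these are the directions in which the objective is very flat or very steep, the constrained problem is better conditioned than the unconstrained one. Rogozin, Yarmoshik, Kopylova and Gasnikov \cite{rogozin} made use of this in decentralized optimization, where node $i$ holds a function $f_i$ and all nodes hold the same constraint $Bx=0$. They proposed two dual methods. The \emph{globally dual} method calls the conventional dual oracle $\nabla f_i^*$ and multiplies by $B$ and $B^\top$. Its complexity depends on the condition number $\kappa=L/\mu$ of the $f_i$. The \emph{locally dual} method computes an orthonormal basis $E$ of $\Ker B$ and calls the dual oracle of $t\mapsto f_i(Et)$. Its complexity depends only on the condition number $\kappa_t=L_t/\mu_t$ of these restrictions.

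The two methods do not have the same access to the data. In high dimension the basis $E$ may be too expensive to compute, and a formula for $\nabla f_i^*$ does not give one for the conjugate of a restriction. This leads to the question studied here. \emph{If the nodes have only the operations of the globally dual method, which advantages of the locally dual method can they obtain, and at what price?} We first review the closest results.

Optimal methods in terms of $\kappa$ are known for decentralized problems \cite{scaman,kovalev20} and for affinely constrained problems on one machine \cite{salim}. The papers \cite{mixed,cross} extend this theory to private, coupled and cross-coupled constraints. They also measure the objective on the whole space, and for identical constraints \cite{mixed} reports the bounds of \cite{rogozin} in terms of $\kappa$. In numerical linear algebra it is classical that the restricted Hessian governs null-space and projected conjugate gradient methods \cite{benzi,gould}. These methods assume a basis of $\Ker B$ or a projection onto it.

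A related line of work replaces the smoothness constant $L_l$ of the individual functions by the constant $L_g$ of their average. The method of \cite{mudag} does so with primal gradients and a logarithmic overhead in communications. A factor $\log(L_l/L_g)$ is necessary \cite{kkry}; see \cite{klimenko} for an account of this result and for time-varying networks. The factor $\ln(eL/L_t)$ below is the counterpart of that phenomenon. Our main subject is a polynomial effect that does not occur with primal gradients.

Sliding methods \cite{lan,borodich,zhang} access different parts of a problem at different frequencies. For bilinearly coupled saddle-point problems with the usual parameters, the method of \cite{borodich} meets the separate lower bounds for all its oracles at once. We use sliding in our upper bounds. Our main lower bound shows that, once $\kappa_t$ is a parameter, no dual method can be optimal for all operations at once.

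\begin{table}[t]
\centering
\caption{Numbers of rounds, up to the factor $O(\log(1/\eps))$. Here $\bar\kappa=L/\mu_t\in[\kappa_t,\kappa]$, and $\chi_B$, $\chi_W$ bound the condition numbers of $B^\top B$ and of the gossip matrix.}
\label{tab:rates}
\begin{tabular}{l@{\quad}c@{\quad}c@{\quad}c}
\toprule
 & Dual oracle & Products with $B^\top B$ & Communications\\
\midrule
Globally dual \cite{rogozin} & $\sqrt\kappa$ & $\sqrt{\kappa\chi_B}$ & $\sqrt{\kappa\chi_W}$\\
Locally dual \cite{rogozin} & $\sqrt{\kappa_t}$ (other oracle) & needs a basis $E$ & $\sqrt{\kappa_t\chi_W}$\\
\midrule
Theorem \ref{thm:global} & $\sqrt\kappa$ & $\sqrt{\bar\kappa\chi_B}$ & $\sqrt{\kappa_t\chi_W}$\\
Theorem \ref{thm:local} & $\sqrt{\kappa\kappa_t}$ & $\sqrt{\kappa_t\chi_B}\,\ln(eL/L_t)$ & $\sqrt{\kappa_t\chi_W}$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab:rates} gives the answer. Our first method is at least as good as the globally dual method in all three counts, and it communicates as little as the locally dual method. Our second method also brings the multiplications down to the level of $\kappa_t$, up to a logarithm, and uses $\sqrt{\kappa_t}$ times more oracle calls. We prove that every linear-span method is, up to absolute constants, no better than one of these two in all three counts. For example, let $\mu_t=\mu$ and $\kappa_t=\sqrt\kappa$, and ignore $\chi_B$ and logarithms. The two methods have (oracle, multiplication) costs $(\kappa^{1/2},\kappa^{1/2})$ and $(\kappa^{3/4},\kappa^{1/4})$, and an intermediate pair such as $(\kappa^{5/8},\kappa^{3/8})$ is impossible. All bounds are independent of the dimension. We have not tried to optimize the absolute constants, which are large.

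Section \ref{sec:problem} defines the model and states the main theorem. Section \ref{sec:prox} develops a proximal scheme on which both methods are built. The methods are given in Sections \ref{sec:global} and \ref{sec:local}, and the lower bounds in Section \ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean for vectors and spectral for matrices. We write $\col(x_1,\ldots,x_m)$ for stacked vectors, $\otimes$ for the Kronecker product, $M^+$ for the pseudoinverse and $f^*$ for the Fenchel conjugate.

If $f$ is $\mu$-strongly convex and $L$-smooth, then $f^*$ is $1/L$-strongly convex and $1/\mu$-smooth, and $\nabla f^*$ is the inverse of $\nabla f$. The function $p\mapsto f^*(p)-\ip{p,x}$ attains its minimum $-f(x)$ at $\nabla f(x)$, so
\begin{equation}\label{eq:fenchel}
\|p-\nabla f(x)\|^2\le 2L\bigl(f(x)+f^*(p)-\ip{p,x}\bigr).
\end{equation}
For a convex $H$-smooth function with minimizer $y^*$, the fast gradient method started at $y_0$ has error in function value at most $4H\|y_0-y^*\|^2/n^2$ after $n$ gradient evaluations \cite[Section 2.2]{nesterov}. We use Chebyshev acceleration in the following standard form.

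\begin{lemma}\label{lem:cheb}
Let $M$ be symmetric with nonzero eigenvalues in $[1/\chi,1]$, where $\chi>1$, and let $\delta\in(0,1]$. There is a polynomial $\cC_\delta$ of degree $\lceil\sqrt\chi\ln(2/\delta)\rceil$, depending only on $\chi$ and $\delta$, such that $\cC_\delta(M)$ is the identity on $\Ker M$ and has norm at most $\delta$ on $(\Ker M)^\perp$.
\end{lemma}
\begin{proof}
Take the Chebyshev polynomial of degree $n$ for the interval $[1/\chi,1]$, normalized to equal $1$ at zero. Its absolute value on the interval is at most $2\bigl(\frac{\sqrt\chi-1}{\sqrt\chi+1}\bigr)^n\le2e^{-2n/\sqrt\chi}$. \qed
\end{proof}

\section{Problem Statement}\label{sec:problem}

The $m$ nodes of a connected undirected graph solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \sum_{i=1}^m f_i(x)\quad\text{s.t. } Bx=0.
\end{equation}
Node $i$ has access to $f_i$ and $B$. Put $\cK=\Ker B$. We fix known parameters $0<\mu\le\mu_t\le L_t\le L$ and $\chi_B,\chi_W>1$, and write
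\[
\kappa=L/\mu,\qquad \bar\kappa=L/\mu_t,\qquad \kappa_t=L_t/\mu_t.
\]

\begin{assumption}\label{as:f}
Each $f_i$ is $\mu$-strongly convex and $L$-smooth on $\R^d$. For every $x\in\R^d$, its restriction to $x+\cK$ is $\mu_t$-strongly convex and $L_t$-smooth.
\end{assumption}
In \cite{rogozin} the constants $\mu_t,L_t$ refer to $\cK$ alone, that is, to $x=0$. This weaker condition suffices for Theorem \ref{thm:global}. The two conditions coincide for quadratic functions, and all our lower bounds use quadratics.

\begin{assumption}\label{as:matrices}
The gossip matrix $W\in\R^{m\times m}$ is symmetric, $W_{ij}=0$ for distinct nonadjacent $i,j$, and $\Ker W$ consists of the constant vectors. The nonzero eigenvalues of $W$ lie in $[1/\chi_W,1]$, and those of $B^\top B$ lie in $[1/\chi_B,1]$.
\end{assumption}

We use the linear-span model, as in \cite{scaman,salim}. Each node has a memory, which is a subspace of $\R^d$ and is initially $\{0\}$. A \emph{method} enlarges the memories in rounds of three types. In an \emph{oracle round} every node $i$ adds $\nabla f_i^*(p)$ for some $p$ in its memory. In a \emph{matrix round} every node adds $B^\top Bx$ for some $x$ in its memory. In a \emph{communication round} every node adds one vector from the memory of each neighbor. At the end node $i$ outputs a vector $x_i$ from its memory.

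For $\bx=\col(x_1,\ldots,x_m)$ let $F(\bx)=\sum_if_i(x_i)$. Let $x^*$ solve \eqref{eq:problem} and put $\bx^*=\col(x^*,\ldots,x^*)$. We call $\bx$ an \emph{$\eps$-solution} if
\[
\|\bx-\bx^*\|\le\eps R,\qquad\text{where } R=\|\bx^*\|+\|\nabla F(\bx^*)\|/\mu_t .
\]

\begin{definition}
A triple $(n_*,n_B,n_W)$ is \emph{attainable} if there is a constant $C_0$, depending only on the six parameters, with the following property. For every $\eps\in(0,1)$ some method finds an $\eps$-solution of every problem satisfying Assumptions \ref{as:f} and \ref{as:matrices}, for all $m$ and $d$, within $n_*\ln\frac1\eps+C_0$ oracle rounds, $n_B\ln\frac1\eps+C_0$ matrix rounds and $n_W\ln\frac1\eps+C_0$ communication rounds.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\kappa_t\ge256$ and $\chi_B,\chi_W\ge64$. Put
\[
v_{\rm glob}=\bigl(\sqrt\kappa,\ \sqrt{\bar\kappa\chi_B},\ \sqrt{\kappa_t\chi_W}\bigr),\quad
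v_{\rm loc}=\Bigl(\sqrt{\kappa\kappa_t},\ \sqrt{\kappa_t\chi_B}\ln\frac{eL}{L_t},\ \sqrt{\kappa_t\chi_W}\Bigr).
\]
There are absolute constants $c,C>0$ such that $Cv_{\rm glob}$ and $Cv_{\rm loc}$ are attainable, and every attainable triple $v$ satisfies $v\ge cv_{\rm glob}$ or $v\ge cv_{\rm loc}$ componentwise.
\end{theorem}
In particular, whatever the prices of the three types of rounds, one of our two methods has optimal total cost up to an absolute constant as $\eps\to0$.

Dividing the $f_i$ by $\mu_t$ only rescales the argument of the dual oracle. \emph{From now on we assume $\mu_t=1$}, so that $\mu\le1$, $L=\bar\kappa$ and $L_t=\kappa_t$.

Let $P$ be the orthogonal projector onto $\cK$ and let $\mP=\mI\otimes P$. These matrices appear only in the analysis. The methods use
\[
\mS=\mI\otimes\bigl(\mI-\cC_{1/2}(B^\top B)\bigr),\qquad \mV=\bigl(\mI-\cC_{1/2}(W)\bigr)\otimes\mI .
\]
Both are symmetric, commute with $\mP$, and have nonzero eigenvalues in $[\frac12,\frac32]$. We have $\Ker\mS=\Range\mP$, and $\Ker\mV$ is the consensus subspace. Hence \eqref{eq:problem} is equivalent to
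\begin{equation}\label{eq:lifted}
\min_{\bx\in\R^{md}}F(\bx)\quad\text{s.t. }\mS\bx=0,\ \mV\bx=0 .
\end{equation}
A product with $\mS$ takes $O(\sqrt{\chi_B})$ matrix rounds. A product with $\mV$ takes $O(\sqrt{\chi_W})$ communication rounds.

\section{Proximal Scheme}\label{sec:prox}

\subsection{Scaling the multipliers}

Both methods are inexact versions of the proximal method of multipliers \cite{rockafellar}, which converges linearly under an error bound \cite{luque}. The key observation is that the multipliers of the consensus constraint can be scaled by $L_t$, even though the iterates leave $\Ker\mS$.

Let $\Phi$ be a convex $\Lambda$-smooth function, $\Lambda\ge1$, that coincides with $F$ on $\Ker\mS$. Replacing $F$ by $\Phi$ does not change \eqref{eq:lifted}. For $\bw=(\bx,\bu,\bz)$ define the continuous monotone operator
\[
\cT(\bw)=\bigl(\nabla\Phi(\bx)+\sqrt\Lambda\,\mS\bu+\sqrt{L_t}\,\mV\bz,\ -\sqrt\Lambda\,\mS\bx,\ -\sqrt{L_t}\,\mV\bx\bigr).
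\]
Let $\cZ$ be its set of zeros. Every point of $\cZ$ has first component $\bx^*$.

\begin{lemma}\label{lem:error}
We have $\dist(0,\cZ)\le\|\bx^*\|+2\|\nabla\Phi(\bx^*)\|$, and $\dist(\bw,\cZ)\le37\|\cT(\bw)\|$ for every $\bw$.
\end{lemma}
\begin{proof}
Put $g=\nabla\Phi(\bx^*)$. This vector is orthogonal to $\Ker\mS\cap\Ker\mV=\mP\Ker\mV$, so $\mP g\in\Range\mV$. Hence $(\bx^*,-\mS^+(\mI-\mP)g/\sqrt\Lambda,-\mV^+\mP g/\sqrt{L_t})\in\cZ$, which gives the first claim.

Let $r=\|\cT(\bw)\|$, let $a$ be the first component of $\cT(\bw)$, and let $\Delta=\nabla\Phi(\bx)-g$. Then $a-\Delta=g+\sqrt\Lambda\mS\bu+\sqrt{L_t}\mV\bz$, so $\mP(a-\Delta)\in\Range\mV$. Therefore $\bw^*=(\bx^*,\bu^*,\bz^*)$ lies in $\cZ$ if we set
\begin{equation}\label{eq:multipliers}
\bu-\bu^*=\mS^+(\mI-\mP)(a-\Delta)/\sqrt\Lambda,\qquad \bz-\bz^*=\mV^+\mP(a-\Delta)/\sqrt{L_t}.
\end{equation}
The terms of $\cT$ that contain $\mS$ and $\mV$ form a skew-symmetric map. Thus
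\[
\mathcal E:=\ip{\Delta,\bx-\bx^*}=\ip{\cT(\bw),\bw-\bw^*}\le r\|\bw-\bw^*\|.
\]
The function $D(h)=\Phi(\bx^*+h)-\Phi(\bx^*)-\ip{g,h}$ is convex and satisfies $0\le D(h)\le\frac\Lambda2\|h\|^2$. On $\Ker\mS$ it lies between $\frac12\|h\|^2$ and $\frac{L_t}2\|h\|^2$. Its gradient at $\bx-\bx^*$ is $\Delta$, so
\[
\ip{\Delta,h}-D(h)\le\mathcal E-D(\bx-\bx^*)\quad\text{for all }h.
\]
The choices $h=0$, $h=\Delta/\Lambda$ and $h=\mP\Delta/L_t$ give
\[
D(\bx-\bx^*)\le\mathcal E,\qquad\|\Delta\|^2\le2\Lambda\mathcal E,\qquad\|\mP\Delta\|^2\le2L_t\mathcal E .
\]
By \eqref{eq:multipliers}, each of $\|\bu-\bu^*\|^2$ and $\|\bz-\bz^*\|^2$ is at most $8r^2+16\mathcal E$.

Next, $\bx_\perp=(\mI-\mP)\bx$ has norm at most $2\|\mS\bx\|\le2r/\sqrt\Lambda$. By convexity,
\[
\tfrac18\|\mP\bx-\bx^*\|^2\le D\bigl(\tfrac12(\mP\bx-\bx^*)\bigr)\le\tfrac12D(\bx-\bx^*)+\tfrac12D(-\bx_\perp)\le\tfrac12\mathcal E+r^2 .
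\]
Hence $\|\bx-\bx^*\|^2\le4\mathcal E+12r^2$. Altogether $\|\bw-\bw^*\|^2\le36r\|\bw-\bw^*\|+28r^2$, which implies $\|\bw-\bw^*\|\le37r$. \qed
\end{proof}

For a given $\bw$, let $\hat\bw$ be its proximal point, the unique solution of $\cT(\hat\bw)+\hat\bw-\bw=0$. We fix the absolute constants
\[
\sigma=10^{-4},\qquad\eta=\sigma^2/16 .
\]

\begin{lemma}\label{lem:prox}
Let $\dist(\bw,\cZ)\le\rho$. Then $\|\bw-\hat\bw\|\le\rho$. If also $\|\bw^+-\hat\bw\|\le\sigma\rho$, then $\dist(\bw^+,\cZ)\le(1-\sigma)\rho$.
\end{lemma}
\begin{proof}
By monotonicity, $\ip{\bw-\hat\bw,\hat\bw-\bw^*}\ge0$ for all $\bw^*\in\cZ$. Hence $\|\bw-\hat\bw\|^2+\dist^2(\hat\bw,\cZ)\le\rho^2$. Lemma \ref{lem:error} gives $\dist(\hat\bw,\cZ)\le37\|\bw-\hat\bw\|$, so $\dist(\hat\bw,\cZ)\le(1+37^{-2})^{-1/2}\rho\le(1-2\sigma)\rho$. \qed
\end{proof}

\subsection{Computing the proximal point}

Given $y_0$, we need to approximate the solution $\hat y$ of
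\begin{equation}\label{eq:sub}
\nabla\varphi(\hat y)+J_1\hat y+J_2\hat y+\hat y-y_0=0 .
\end{equation}
Here $\varphi$ is convex and $H$-smooth, the $J_j$ are skew-symmetric with $\|J_j\|\le M_j$, and $H,M_1,M_2\ge1$. With exact gradients one could use the sliding method of \cite{borodich}. Section \ref{sec:local} needs a version that accepts arbitrary affine minorants of $\varphi$, in the spirit of \cite{devolder}, so we give one with a proof. It treats each $J_j$ by Tseng's correction step \cite{tseng} on a separate time grid.

Put $T_j=\lceil M_j/\eta\rceil$ for $j=1,2$, and $T_0=\max\{T_1,T_2,\lceil4\sqrt{H/\eta}\,\rceil\}$. Let $0=A_0<A_1<\ldots<A_T=1$ be all points of $[0,1]$ of the form $(k/T_0)^2$, $k/T_1$ or $k/T_2$ with integer $k$. Put $\alpha_s=A_s-A_{s-1}$. Then $T\le3T_0$, $A_1=T_0^{-2}$ and $\sqrt{A_s}-\sqrt{A_{s-1}}\le1/T_0$. Consequently
\begin{equation}\label{eq:grid}
HA_1\le\frac\eta{16},\qquad\frac{H\alpha_s^2}{A_s}\le\frac{4H}{T_0^2}\le\frac\eta4,\qquad A_s\le4A_{s-1}\ \text{ for }s\ge2 .
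\end{equation}

\begin{algorithm}[H]
\caption{Sliding for equation \eqref{eq:sub}}\label{alg:slide}
\begin{algorithmic}[1]
\STATE $\bar y_0=c_1=c_2=y_0$
\FOR{$s=1,\ldots,T$}
\STATE $\tilde y_s=(A_{s-1}\bar y_{s-1}+\alpha_sy_{s-1})/A_s$
\STATE Choose an affine function $\ell_s\le\varphi$ (by default, the tangent at $\tilde y_s$)
\STATE\label{line:step} Find $y_s$ from\\
$\alpha_s\bigl[\nabla\ell_s+y_s-y_0+\sum_{j=1}^2\bigl(J_jc_j+M_j(y_s-c_j)\bigr)\bigr]+\eta(y_s-y_{s-1})=0$
\STATE $\bar y_s=(A_{s-1}\bar y_{s-1}+\alpha_sy_s)/A_s$
\FOR{each $j\in\{1,2\}$ such that $T_jA_s$ is an integer}
\STATE $v=T_j\sum_k\alpha_ky_k$, summing over $k$ with $A_s-1/T_j<A_k\le A_s$
\STATE $c_j\leftarrow v-J_j(v-c_j)/M_j$
\ENDFOR
\ENDFOR
\STATE {\bf Output:} $\bar y_T$
\end{algorithmic}
\end{algorithm}

Line \ref{line:step} defines $y_s$ as an explicit linear combination of known vectors. The product $J_jc_j$ is recomputed only when $c_j$ changes. So the algorithm makes $O(M_j)$ products with $J_j$ and has $T=O(\sqrt H+M_1+M_2)$ steps. Define the nonnegative numbers
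\[
a_s=(\varphi-\ell_s)(\bar y_s),\qquad b_s=(\varphi-\ell_s)(\bar y_{s-1}),\qquad d_s=H\|\bar y_s-\tilde y_s\|^2 .
\]

\begin{lemma}\label{lem:slide}
The output of Algorithm \ref{alg:slide} satisfies
\[
\|\bar y_T-\hat y\|^2\le2\eta\|y_0-\hat y\|^2+\sum_{s=1}^T\bigl(A_sa_s-A_{s-1}b_s-2A_sd_s\bigr).
\]
If every $\ell_s$ is the tangent at $\tilde y_s$, the sum is nonpositive.
\end{lemma}
\begin{proof}
Write $\bar y=\bar y_T=\sum_s\alpha_sy_s$ and $r=\|y_0-\hat y\|$. Take the inner product of line \ref{line:step} with $y_s-\hat y$ and sum over $s$. We bound each group of terms from below.

Since $\ell_s$ is affine, $\alpha_s\ell_s(y_s)=A_s\ell_s(\bar y_s)-A_{s-1}\ell_s(\bar y_{s-1})$. With $\Gamma=\sum_s(A_sa_s-A_{s-1}b_s)$ and $\ell_s(\hat y)\le\varphi(\hat y)$, this gives
\[
\sum_s\alpha_s\ip{\nabla\ell_s,y_s-\hat y}\ge\varphi(\bar y)-\Gamma-\varphi(\hat y)\ge\ip{\nabla\varphi(\hat y),\bar y-\hat y}-\Gamma .
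\]
By Jensen's inequality,
\[
\sum_s\alpha_s\ip{y_s-y_0,y_s-\hat y}\ge\ip{\hat y-y_0,\bar y-\hat y}+\|\bar y-\hat y\|^2 .
\]
Now fix $j$ and consider the steps between two updates of $c_j$. Their weights $\alpha_s$ sum to $1/T_j$. Let $c$ be the value of $c_j$ during these steps, $v$ the weighted mean of the $y_s$, and $c^+$ the next value of $c_j$. Then $J_jc+M_j(v-c)=J_jv+M_j(c^+-c)$. By Jensen's inequality and skew-symmetry, the sum of $\alpha_s\ip{J_jc+M_j(y_s-c),y_s-\hat y}$ over these steps is at least
\[
T_j^{-1}\ip{J_j\hat y,v-\hat y}+M_jT_j^{-1}\ip{c^+-c,v-\hat y}.
\]
We have $\|c^+-v\|\le\|c-v\|$ and
\[
2\ip{c^+-c,v-\hat y}=\|c^+-\hat y\|^2-\|c-\hat y\|^2+\|c-v\|^2-\|c^+-v\|^2 .
\]
After telescoping, all terms with index $j$ contribute at least $\ip{J_j\hat y,\bar y-\hat y}-\eta r^2/2$. Finally, $\bar y_s-\tilde y_s=\alpha_s(y_s-y_{s-1})/A_s$, so \eqref{eq:grid} gives
\[
\eta\sum_s\ip{y_s-y_{s-1},y_s-\hat y}\ge-\frac{\eta r^2}2+\frac\eta2\sum_s\|y_s-y_{s-1}\|^2\ge-\frac{\eta r^2}2+2\sum_sA_sd_s .
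\]
Add these bounds. The inner products with $\bar y-\hat y$ cancel by \eqref{eq:sub}, and the inequality follows. For tangents, smoothness gives $a_s\le d_s/2$. \qed
\end{proof}

\section{Globally Dual Approach with Fewer Communications}\label{sec:global}

Take $\Phi=F$ and $\Lambda=L$. The method starts at $\bw^0=0$. To pass from $\bw^k=(\bx^k,\bu^k,\bz^k)$ to $\bw^{k+1}$, we introduce a variable $\bq$ that stands for $\nabla F(\bx)/\sqrt L$. For $y=(\bx,\bu,\bz,\bq)$ put
\begin{align*}
\bq^k&=-\mS\bu^k-\sqrt{L_t/L}\,\mV\bz^k, & y_0&=(\bw^k,\bq^k),\\
\varphi(y)&=F^*(\sqrt L\,\bq)-\tfrac12\|\bq-\bq^k\|^2, & H&=\kappa,\\
J_1y&=\sqrt L\,(\bq+\mS\bu,\,-\mS\bx,\,0,\,-\bx), & M_1&=2\sqrt L,\\
J_2y&=\sqrt{L_t}\,(\mV\bz,\,0,\,-\mV\bx,\,0), & M_2&=2\sqrt{L_t}.
\end{align*}
The function $\varphi$ is convex and $\kappa$-smooth, because $F^*$ is $1/L$-strongly convex and $1/\mu$-smooth. Run Algorithm \ref{alg:slide} with tangents, and let $\bw^{k+1}$ consist of the first three components of its output.

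\begin{theorem}\label{thm:global}
This method satisfies $\|\bx^k-\bx^*\|\le2R(1-\sigma)^k$. For $\eps\le1/2$ it finds an $\eps$-solution in
\begin{align*}
&O\bigl(\sqrt\kappa\,\log(1/\eps)\bigr)\text{ oracle rounds},\\
&O\bigl(\sqrt{\bar\kappa\chi_B}\,\log(1/\eps)\bigr)\text{ matrix rounds},\\
&O\bigl(\sqrt{\kappa_t\chi_W}\,\log(1/\eps)\bigr)\text{ communication rounds}.
\end{align*}
\end{theorem}
\begin{proof}
Put $\rho_k=2R(1-\sigma)^k$. We show by induction that $\dist(\bw^k,\cZ)\le\rho_k$. The case $k=0$ is in Lemma \ref{lem:error}.

The last component of \eqref{eq:sub} reads $\nabla F^*(\sqrt L\hat\bq)=\hat\bx$, that is, $\sqrt L\hat\bq=\nabla F(\hat\bx)$. The other three then say that $(\hat\bx,\hat\bu,\hat\bz)$ is the proximal point $\hat\bw^k$. The first component also gives
\[
\hat\bq-\bq^k=(\bx^k-\hat\bx)/\sqrt L+\mS(\bu^k-\hat\bu)+\sqrt{L_t/L}\,\mV(\bz^k-\hat\bz).
\]
Hence $\|\hat\bq-\bq^k\|^2\le(1+\frac94+\frac94)\|\bw^k-\hat\bw^k\|^2$, and $\|y_0-\hat y\|^2\le7\rho_k^2$ by Lemma \ref{lem:prox}. Lemma \ref{lem:slide} gives $\|\bw^{k+1}-\hat\bw^k\|^2\le14\eta\rho_k^2\le\sigma^2\rho_k^2$, and Lemma \ref{lem:prox} completes the induction.

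One outer iteration evaluates $\nabla F^*$ at $O(\sqrt\kappa+\sqrt L+\sqrt{L_t})=O(\sqrt\kappa)$ points. It makes $O(\sqrt L)$ products with $\mS$ and $O(\sqrt{L_t})$ products with $\mV$. All other operations are linear combinations at the nodes with coefficients known in advance. \qed
\end{proof}

\section{Locally Dual Approach without a Basis}\label{sec:local}

The locally dual method replaces $f_i(x)$ by $f_i(Et)$. We use a polynomial in $B^\top B$ in place of $E$:
\[
\mQ=\mI\otimes\cC_\delta(B^\top B),\qquad\delta=\sqrt{L_t/L},\qquad\Phi(\bx)=F(\mQ\bx).
\]
A product with $\mQ$ takes $O(\sqrt{\chi_B}\ln(eL/L_t))$ matrix rounds. Since $\mQ$ is the identity on $\Ker\mS$, the function $\Phi$ coincides with $F$ there. Thus $\delta$ need not depend on $\eps$.

\begin{lemma}\label{lem:filter}
The function $\Phi$ is convex and $2L_t$-smooth.
\end{lemma}
\begin{proof}
Convexity is clear. Fix $\bx$ and let $D(h)=F(\mQ\bx+h)-F(\mQ\bx)-\ip{\nabla F(\mQ\bx),h}$. With $h_\perp=(\mI-\mP)h$ we have $\mQ h=\mP h+\mQ h_\perp$. By convexity and Assumption \ref{as:f},
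\[
D(\mQ h)\le\tfrac12D(2\mP h)+\tfrac12D(2\mQ h_\perp)\le L_t\|\mP h\|^2+L\delta^2\|h_\perp\|^2=L_t\|h\|^2 .
\]
The left side equals $\Phi(\bx+h)-\Phi(\bx)-\ip{\nabla\Phi(\bx),h}$. \qed
\end{proof}

Take $\Lambda=H=2L_t$ and $\bw^0=0$. Let $\bw^{k+1}$ be the output of Algorithm \ref{alg:slide} for $y=(\bx,\bu,\bz)$, $y_0=\bw^k$, $M_1=M_2=3\sqrt{L_t}$ and
\[
\varphi(y)=\Phi(\bx),\qquad J_1y=\sqrt\Lambda\,(\mS\bu,-\mS\bx,0),\qquad J_2y=\sqrt{L_t}\,(\mV\bz,0,-\mV\bx).
\]
Then $\hat y=\hat\bw^k$. The gradient of $\Phi$ is not available, so we use the minorants
\[
\ell_s(y)=\ip{\bp_s,\mQ\bx}-F^*(\bp_s),\qquad\nabla\ell_s=(\mQ\bp_s,0,0).
\]
Let $\tilde\bx_s$ be the first component of $\tilde y_s$. The vector $\bp_s$ is obtained by $\lceil40\sqrt\kappa\,\rceil$ steps of the fast gradient method for $\bp\mapsto F^*(\bp)-\ip{\bp,\mQ\tilde\bx_s}$, started at $\bp_{s-1}$. For $k=0$ we take $\bp_0=0$. For $k\ge1$ we take as $\bp_0$ the vector $\bp_1$ of the previous outer iteration.

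\begin{theorem}\label{thm:local}
This method satisfies $\|\bx^k-\bx^*\|\le2R(1-\sigma)^k$. For $\eps\le1/2$ it finds an $\eps$-solution in
\begin{align*}
&O\bigl(\sqrt{\kappa\kappa_t}\,\log(1/\eps)\bigr)\text{ oracle rounds},\\
&O\bigl(\sqrt{\kappa_t\chi_B}\,\ln(eL/L_t)\log(1/\eps)\bigr)\text{ matrix rounds},\\
&O\bigl(\sqrt{\kappa_t\chi_W}\,\log(1/\eps)\bigr)\text{ communication rounds}.
\end{align*}
\end{theorem}
\begin{proof}
We first show that the errors of the inner solver do not accumulate within an outer iteration. The inner problem at step $s$ has minimizer $\bp_s^\circ=\nabla F(\mQ\tilde\bx_s)$, and the error of $\bp_s$ in function value is $\epsilon_s=(\varphi-\ell_s)(\tilde y_s)$. The rate of the fast gradient method and \eqref{eq:fenchel} give
\begin{equation}\label{eq:inner}
\epsilon_s\le\frac{\|\bp_{s-1}-\bp_s^\circ\|^2}{400L},\qquad\|\bp_s-\nabla F(\mQ\bx)\|^2\le2L(\varphi-\ell_s)(y)\quad\text{for all }y.
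\end{equation}
So $\|\bp_{s-1}-\bp_s^\circ\|^2\le2\|\bp_s-\bp_{s-1}\|^2+4L\epsilon_s$, and therefore $\epsilon_s\le\|\bp_s-\bp_{s-1}\|^2/(100L)$. For $s\ge2$, apply the second inequality of \eqref{eq:inner} at $\bar y_{s-1}$ with indices $s$ and $s-1$. This gives $\|\bp_s-\bp_{s-1}\|^2\le4L(b_s+a_{s-1})$. By \eqref{eq:grid},
\begin{equation}\label{eq:absorb}
2A_s\epsilon_s\le\tfrac13A_{s-1}(b_s+a_{s-1})\qquad(s\ge2).
\end{equation}
The function $\varphi-\ell_s$ is nonnegative and $H$-smooth, so its gradient at $\tilde y_s$ has norm at most $\sqrt{2H\epsilon_s}$. Hence $a_s\le\epsilon_s+\sqrt{2\epsilon_sd_s}+d_s/2\le2\epsilon_s+d_s$. Put $X=\sum_sA_sa_s$, $Y=\sum_sA_{s-1}b_s$ and $Z=\sum_sA_sd_s$. By \eqref{eq:absorb},
\[
X\le2A_1\epsilon_1+\tfrac13(X+Y)+Z,\qquad\text{so}\qquad X-Y-2Z\le3A_1\epsilon_1 .
\]
Lemma \ref{lem:slide} now yields
\begin{equation}\label{eq:stage}
\|\bw^{k+1}-\hat\bw^k\|^2\le2\eta\|\bw^k-\hat\bw^k\|^2+3A_1\epsilon_1 .
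\end{equation}

Let $\rho_k=2R(1-\sigma)^k$ and $\bp^*=\nabla F(\bx^*)$. We show by induction that at the start of outer iteration $k$
\[
\dist(\bw^k,\cZ)\le\rho_k,\qquad\|\bp_0-\bp^*\|\le2\sqrt{LH}\,\rho_k .
\]
For $k=0$ this follows from Lemma \ref{lem:error}, $\nabla\Phi(\bx^*)=\mQ\bp^*$ and $\|\mQ\|\le1$. Suppose that it holds for $k$. Since $\tilde y_1=\bw^k$, inequality \eqref{eq:fenchel} and Lemma \ref{lem:filter} give
\[
\|\bp_1^\circ-\bp^*\|^2\le2L\bigl(\Phi(\bx^k)-\Phi(\bx^*)-\ip{\nabla\Phi(\bx^*),\bx^k-\bx^*}\bigr)\le LH\rho_k^2 .
\]
By \eqref{eq:inner}, $\epsilon_1\le9H\rho_k^2/400\le H\rho_k^2/32$ and $\|\bp_1-\bp_1^\circ\|\le\frac14\sqrt{LH}\rho_k$. Thus $\|\bp_1-\bp^*\|\le2\sqrt{LH}\rho_{k+1}$. By \eqref{eq:grid} and Lemma \ref{lem:prox}, the right side of \eqref{eq:stage} is at most $3\eta\rho_k^2\le\sigma^2\rho_k^2$. Lemma \ref{lem:prox} completes the induction.

An outer iteration has $O(\sqrt{L_t})$ steps. Each step uses $O(\sqrt\kappa)$ oracle rounds and $O(1)$ products with $\mQ$, $\mS$ and $\mV$. \qed
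\end{proof}

\begin{remark}
If the nodes can evaluate $\nabla f_i$, they can take $\bp_s=\bp_s^\circ$. The method then makes $O(\sqrt{\kappa_t}\log(1/\eps))$ gradient calls, with the same numbers of matrix and communication rounds. So the conflict between oracle calls and multiplications is specific to the dual oracle. By \eqref{eq:lb-oracle} below, the number of dual oracle calls cannot benefit from a small $\kappa_t$ at all.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\kappa_t\ge256$ and $\chi_B,\chi_W\ge64$. Every attainable triple satisfies
\begin{align}
\frac{n_*}{\sqrt{\kappa\kappa_t}}+\frac{n_B}{\sqrt{\bar\kappa\chi_B}}&\ge\frac1{576},\label{eq:lb-trade}\\
n_*&\ge\tfrac18\sqrt\kappa,\label{eq:lb-oracle}\\
n_B&\ge\tfrac1{160}\sqrt{\kappa_t\chi_B}\,\ln(eL/L_t),\label{eq:lb-matrix}\\
n_W&\ge\tfrac1{48}\sqrt{\kappa_t\chi_W}.\label{eq:lb-comm}
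\end{align}
\end{theorem}

Together with Theorems \ref{thm:global} and \ref{thm:local}, this proves Theorem \ref{thm:main} with $c=1/1152$. Indeed, one of the two terms in \eqref{eq:lb-trade} is at least $c$. If it is the first, \eqref{eq:lb-matrix} and \eqref{eq:lb-comm} show that the triple is at least $cv_{\rm loc}$. If it is the second, \eqref{eq:lb-oracle} and \eqref{eq:lb-comm} show that it is at least $cv_{\rm glob}$.

The main inequality is \eqref{eq:lb-trade}. Inequality \eqref{eq:lb-comm} is the bound of \cite{scaman}, restated for our accuracy criterion. In the proofs of \eqref{eq:lb-trade}--\eqref{eq:lb-matrix} all nodes hold the same quadratic $f$. These three bounds therefore hold on every fixed network, and also on a single machine.

\subsection{Auxiliary lemmas}

As in \cite{nesterov}, we follow the coordinates that can be nonzero in the memories. Each construction is a family of problems indexed by a length $N$, with $m$ fixed and $\|\nabla F(0)\|$ bounded in $N$. Then $R$ is bounded too, since $\|\bx^*\|\le\|\nabla F(0)\|$ and $\|\nabla F(\bx^*)\|\le(1+L)\|\nabla F(0)\|$. The sign $\gtrsim$ hides positive factors that do not depend on $N$.

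\begin{lemma}\label{lem:principle}
Let $\lambda>0$ and $\tau_*,\tau_B,\tau_W\ge0$. Suppose that each problem of such a family has a set of coordinates on which $x^*$ has norm $\gtrsim e^{-\lambda N}$. Suppose also that these coordinates are zero in all memories as long as the numbers of oracle, matrix and communication rounds satisfy $\tau_*N_*+\tau_BN_B+\tau_WN_W<N-2$. Then every attainable triple satisfies $\tau_*n_*+\tau_Bn_B+\tau_Wn_W\ge1/\lambda$.
\end{lemma}
\begin{proof}
Take $\eps=\eps_0e^{-\lambda N}$ with a small $\eps_0$ independent of $N$. An $\eps$-solution cannot vanish on these coordinates. Hence $(\tau_*n_*+\tau_Bn_B+\tau_Wn_W)\lambda N\ge N-O(1)$ as $N\to\infty$. \qed
\end{proof}

\begin{lemma}\label{lem:chain}
Let $g,\gamma>0$ and $c_1,\ldots,c_{N-1}\ge\gamma$. The minimizer of
\[
\frac g2\sum_{l=1}^N\xi_l^2+\frac12\sum_{l=1}^{N-1}c_l(\xi_l-\xi_{l+1})^2-\xi_1
\]
satisfies $\xi_N\ge(g\gamma)^{-1/2}\exp\bigl(-2N\sqrt{g/\gamma}\bigr)$.
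\end{lemma}
\begin{proof}
Put $I_0=1$, $I_N=0$, and $I_l=c_l(\xi_l-\xi_{l+1})$ otherwise. The optimality conditions are $I_{l-1}=I_l+g\xi_l$. By backward induction, all $\xi_l$ and $I_l$ are nonnegative multiples of $\xi_N$. Since $I_0=1$, they are nonnegative. Let $\omega=\sqrt{g/\gamma}$ and $U_l=\sqrt{g\gamma}\,\xi_l+I_l$. For $l\ge2$,
\[
U_{l-1}\le\sqrt{g\gamma}\,\xi_l+(1+\omega)(I_l+g\xi_l)\le(1+\omega+\omega^2)U_l\le e^{2\omega}U_l .
\]
Also $1=I_1+g\xi_1\le e^{2\omega}U_1$. Hence $1\le e^{2\omega N}U_N=e^{2\omega N}\sqrt{g\gamma}\,\xi_N$. \qed
\end{proof}

The next lemma gives a weighted path with a prescribed spectral gap and prescribed end values of its kernel vector.

\begin{lemma}\label{lem:path}
Let $n\ge r\ge1$ be integers and let $\beta=1+1/r$. There is a matrix $D=D(r,n)$, with columns indexed by $0,\ldots,2n$, that has the following properties.
\begin{enumerate}
\item The matrix $D^\top D$ is tridiagonal and invariant under reversal of the coordinates. Its nonzero eigenvalues lie in $[1/(64r^2),1]$.
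\item The kernel of $D$ is spanned by a unit vector whose two end coordinates both equal $\theta>0$, where $\frac12\beta^{-n}\le\theta^2\le\frac23\beta^{-n}$. In particular, $\frac16\le\theta^2\le\frac13$ if $n=r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu_0=\nu_{2n}=r+1$ and $\nu_l=\beta^{\min(l,2n-l)}$ for $0<l<2n$. For $1\le l\le2n$ let $c_l=\beta^{\min(l-1,2n-l)}$, so that $c_l\le\min(\nu_{l-1},\nu_l)$. Define
\[
(Dy)_l=\tfrac12\sqrt{c_l}\,(\xi_l-\xi_{l-1}),\qquad\text{where }\xi_l=y_l/\sqrt{\nu_l}.
\]
Then $\|D\|\le1$, and the kernel is spanned by $(\sqrt{\nu_l})_l$. For $1\le l\le n$ we have $\nu_0+\ldots+\nu_{l-1}=r\beta^l=(r+1)c_l$. Thus $\sum_l\nu_l=(2r+1)\beta^n$ and $\theta^2=\frac{r+1}{2r+1}\beta^{-n}$. Since $2\le\beta^r\le3$, this proves the second property.

For the spectral gap, subtract a kernel vector from $y$ so that $\xi_n=0$. Put $X=\sum_{l<n}\nu_l\xi_l^2$ and $Y=\sum_{l=1}^nc_l(\xi_l-\xi_{l-1})^2$. Summation by parts and the Cauchy--Schwarz inequality give
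\[
X=(r+1)\sum_{l=1}^nc_l(\xi_{l-1}^2-\xi_l^2)\le(r+1)\sqrt Y\sqrt{4X}.
\]
So $X\le16r^2Y$, and the same holds on the other half of the path. Therefore $\dist^2(y,\Ker D)\le64r^2\|Dy\|^2$. \qed
\end{proof}

Two of our objectives are specified through their conjugates.

\begin{lemma}\label{lem:conj}
Let $f^*$ be a quadratic function with Hessian $G$, and suppose that
\begin{enumerate}
\item[(a)] $\|p\|^2/L\le\ip{p,Gp}\le\|p\|^2/\mu$ for all $p$;
\item[(b)] $\|Pp\|^2\le L_t\ip{p,Gp}$ for all $p$;
\item[(c)] for every $x\in\cK$ there is $p$ with $\ip{p,x}=\|x\|^2\ge\ip{p,Gp}$.
\end{enumerate}
Then $f$ satisfies Assumption \ref{as:f} with $\mu_t=1$. Its minimizer on $\cK$ is $x^*=\nabla f^*(p^*)$, where $p^*$ minimizes $f^*$ on $\cK^\perp$.
\end{lemma}
\begin{proof}
The Hessian of $f$ is $G^{-1}$, so (a) gives the constants $\mu$ and $L$. For $x\in\cK$, the value $\ip{x,G^{-1}x}=\max_p\{2\ip{p,x}-\ip{p,Gp}\}$ is at most $L_t\|x\|^2$ by (b) and at least $\|x\|^2$ by (c). Finally, $\nabla f^*(p^*)$ lies in $\cK$, and the gradient of $f$ at this point is $p^*\in\cK^\perp$. \qed
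\end{proof}

\subsection{The trade-off: proof of \eqref{eq:lb-trade}}

The problem is a chain of $N$ cells. Each cell can be crossed along two parallel paths, one by oracle rounds and the other by matrix rounds. The first path keeps the smoothness constant on $\cK$ below $L_t$. The second couples the two ends of the cell so strongly that the solution decays only over about $\sqrt L$ cells.

\paragraph{Construction.} Put
\[
r_*=\bigl\lfloor\tfrac1{16}\sqrt{L_t/\mu}\bigr\rfloor,\quad r_B=\bigl\lfloor\tfrac18\sqrt{\chi_B}\bigr\rfloor,\quad D_*=D(r_*,r_*),\quad D_B=D(r_B,r_B).
\]
Both integers are positive. Cell $j$ consists of two terminal coordinates $a_j,b_j$, an ordered set $O_j$ of $2r_*-1$ coordinates, and an ordered set $C_j$ of $2r_B-1$ coordinates. Let $Bx$ be the list of the vectors
\[
x_{O_j}\quad\text{and}\quad D_B\col(x_{a_j},x_{C_j},-x_{b_j}),\qquad j=1,\ldots,N.
\]
These blocks involve disjoint coordinates, so $B$ satisfies Assumption \ref{as:matrices}. The space $\cK$ has the orthonormal basis
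\[
k_j=\theta(e_{a_j}-e_{b_j})+k_j',\qquad\tfrac16\le\theta^2\le\tfrac13,\qquad\|k_j'\|^2=1-2\theta^2\in[\tfrac13,\tfrac23],
\]
where $k_j'$ is supported on $C_j$. Write $p^{(j)}=\col(p_{a_j},p_{O_j},p_{b_j})$. Define $f^*(p)=\frac12\ip{p,Gp}-p_{a_1}$, where
\[
\ip{p,Gp}=\frac{\|p\|^2}L+\sum_{j=1}^N\frac{\|D_*p^{(j)}\|^2}{2\mu}+\frac16\sum_{j=1}^N\|p_{C_j}\|^2+\frac16\sum_{j=1}^{N-1}(p_{b_j}-p_{a_{j+1}})^2 .
\]

\paragraph{The assumptions hold.} We check Lemma \ref{lem:conj}. Condition (a) holds because $\|G\|\le\frac1L+\frac1{2\mu}+\frac13\le\frac1\mu$. The vector $(1,0,\ldots,0,-1)$ is orthogonal to $\Ker D_*$, so Lemma \ref{lem:path} gives
\begin{equation}\label{eq:ends}
(p_{a_j}-p_{b_j})^2\le128r_*^2\|D_*p^{(j)}\|^2\le L_t\frac{\|D_*p^{(j)}\|^2}{2\mu}.
\end{equation}
Since $\ip{p,k_j}^2\le(p_{a_j}-p_{b_j})^2+\|p_{C_j}\|^2$ and $L_t\ge6$, condition (b) follows. For $x=\sum_jt_jk_j$ take $p=\sum_jt_jk_j'/\|k_j'\|^2$. Then $\ip{p,x}=\|x\|^2$ and $\ip{p,Gp}\le3(\frac1L+\frac16)\|x\|^2\le\|x\|^2$, which is (c).

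\paragraph{The solution decays slowly.} We minimize $f^*$ on $\cK^\perp=\{p:\ip{p,k_j}=0\text{ for all }j\}$, first with the terminal coordinates fixed. We omit the index $j$ within a cell.

The coordinates in $O$ are unconstrained. The minimum over them of $\|p^{(j)}\|^2/L+\|D_*p^{(j)}\|^2/(2\mu)$ is a quadratic form that is symmetric in $p_a,p_b$. We write it as
\[
g(p_a^2+p_b^2)+c'(p_a-p_b)^2 .
\]
At $(1,1)$ its value is at least $2/L$. It is at most $6/L$, as we see by taking $p^{(j)}\in\Ker D_*$. So $1/L\le g\le3/L$. At $(1,-1)$ its value $2g+4c'$ is at least $2/L+4/L_t\ge6/L$ by \eqref{eq:ends}. So $c'\ge0$.

On $C$, the minimum of $(\frac16+\frac1L)\|p_C\|^2$ under the constraint $\ip{p,k}=0$ is attained at
\begin{equation}\label{eq:pc}
p_C=-\theta(p_a-p_b)\,k'/\|k'\|^2 .
\end{equation}
It equals $c''(p_a-p_b)^2$, where $c''\ge\theta^2/(6\|k'\|^2)\ge1/24$.

What remains is the function of Lemma \ref{lem:chain} in the $2N$ variables $p_{a_1},p_{b_1},\ldots,p_{a_N},p_{b_N}$. Its coefficients alternate between $c'+c''$ and $1/6$, and $g,c',c''$ do not depend on $N$. With $\gamma=1/24$ we have $\sqrt{g/\gamma}\le9/\sqrt L$, so $p^*_{b_N}\gtrsim e^{-36N/\sqrt L}$. The last optimality condition is $(c'+c'')(p^*_{a_N}-p^*_{b_N})=gp^*_{b_N}$. By \eqref{eq:pc} and Lemma \ref{lem:conj},
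\[
\|x^*_{C_N}\|=\bigl(\tfrac16+\tfrac1L\bigr)\|p^*_{C_N}\|\gtrsim e^{-36N/\sqrt L}.
\]

\paragraph{A method advances slowly.} Assign a level to each coordinate. The terminals $a_j$ and $b_j$ have levels $j-1$ and $j$. The $l$-th coordinate of $O_j$ has level $j-1+l/(2r_*)$, and the $l$-th coordinate of $C_j$ has level $j-1+l/(2r_B)$. The matrix $G$ links only coordinates whose levels differ by at most $1/(2r_*)$. For $B^\top B$ the difference is at most $1/(2r_B)$. We have $\nabla f^*(p)=Gp-e_{a_1}$, and communication creates no new nonzero coordinates in the network. So every nonzero coordinate in every memory has level at most $N_*/(2r_*)+N_B/(2r_B)$.

The levels in $C_N$ exceed $N-1$, and Lemma \ref{lem:principle} gives
\[
\frac{n_*}{2r_*}+\frac{n_B}{2r_B}\ge\frac{\sqrt L}{36}.
\]
Now \eqref{eq:lb-trade} follows from $2r_*\ge\frac1{16}\sqrt{L_t/\mu}$, $2r_B\ge\frac18\sqrt{\chi_B}$, $L=\bar\kappa$ and $LL_t/\mu=\kappa\kappa_t$. \qed

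\subsection{The separate bounds}

\paragraph{Proof of \eqref{eq:lb-oracle}.} Take coordinates $a_j,b_j$ for $j=1,\ldots,N$, both of level $j-1$. Let $\cK$ be spanned by the vectors $k_j=e_{b_j}+e_{a_j}/\sqrt L$, and let $B=\mI-P$. Define $f^*(p)=\frac12\ip{p,Gp}-p_{a_1}$, where
\[
\ip{p,Gp}=\frac{\|p\|^2}L+\frac1{8\mu}\sum_{j<N}(p_{a_j}-p_{a_{j+1}})^2+\frac16\sum_jp_{b_j}^2 .
\]
Condition (a) of Lemma \ref{lem:conj} holds as before. Condition (b) follows from $\|Pp\|^2\le2\sum_j(p_{b_j}^2+p_{a_j}^2/L)\le12\ip{p,Gp}$. For $x=\sum_jt_jk_j$, the vector $p=(1+1/L)\sum_jt_je_{b_j}$ satisfies (c).

On $\cK^\perp$ we have $p_{b_j}=-p_{a_j}/\sqrt L$. So Lemma \ref{lem:chain} applies to the variables $p_{a_j}$, with $1/L\le g\le2/L$ and $\gamma=1/(8\mu)$. Hence $|x^*_{b_N}|=(\frac16+\frac1L)p^*_{a_N}/\sqrt L\gtrsim e^{-8N/\sqrt\kappa}$. Only an oracle round can raise the largest level in the memories, and by at most one. Lemma \ref{lem:principle} gives \eqref{eq:lb-oracle}. \qed

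\paragraph{Proof of \eqref{eq:lb-matrix}.} Let $n=\lfloor r_B\ln(eL/L_t)\rfloor\ge r_B$ and $D=D(r_B,n)$. Then $\beta^n\le eL/L_t$, so $\theta^2\ge L_t/(6L)$. For $x=\col(x^1,\ldots,x^N)$ with $x^j\in\R^{2n+1}$, let $Bx=\col(Dx^1,\ldots,Dx^N)$ and
\[
f(x)=\frac12\|x\|^2+\frac{L_t}{48\theta^2}\sum_{j<N}(x^j_{2n}-x^{j+1}_0)^2-\frac{x^1_0}\theta .
\]
The eigenvalues of its Hessian lie in $[1,1+L/2]\subset[\mu,L]$. On $\cK$, write $x^j$ as $t_j$ times the unit kernel vector of $D$. Then $f$ becomes $\frac12\|t\|^2+\frac{L_t}{48}\sum_{j<N}(t_j-t_{j+1})^2-t_1$, which is $L_t$-smooth. So Assumption \ref{as:f} holds, and Lemma \ref{lem:chain} gives $t_N^*\gtrsim e^{-10N/\sqrt{L_t}}$.

Give $x^j_l$ the level $j-1+l/(2n)$. The Hessian of $f$ links only coordinates of equal level, and hence so does its inverse. Only a matrix round can raise the largest level, and by at most $1/(2n)$. Lemma \ref{lem:principle} gives $n_B\ge n\sqrt{L_t}/5$. It remains to note that $n\ge\frac1{32}\sqrt{\chi_B}\ln(eL/L_t)$. \qed

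\paragraph{Proof of \eqref{eq:lb-comm}.} We use the construction of \cite{arjevani,scaman}. Let $B=0$ and $r=\lfloor\sqrt{\chi_W}/3\rfloor$. Take the path on $m=3r$ nodes, and let $W$ be a quarter of its Laplacian. The nonzero eigenvalues $\sin^2\frac{\pi k}{2m}$ of $W$ lie in $[m^{-2},1]$. On $\R^N$ put
\[
f_i(x)=\frac12\|x\|^2-x_1+\frac{L_t}8\sum_{j\in\mathcal I_i}(x_j-x_{j+1})^2 .
\]
Here $\mathcal I_i$ consists of the odd $j<N$ if $i\le r$, consists of the even $j<N$ if $i>2r$, and is empty otherwise. These functions are $1$-strongly convex and $L_t$-smooth. Lemma \ref{lem:chain}, applied to their average, gives $x^*_N\gtrsim e^{-8N/\sqrt{L_t}}$.

For $j\ge2$, coordinate $j+1$ can first become nonzero only at a node $i$ with $j\in\mathcal I_i$ that already has a nonzero coordinate $j$. Until then, coordinate $j$ is created only in the opposite third of the path. So at least $r$ communication rounds separate the first appearances of the two coordinates, and coordinate $N$ requires $r(N-2)$ rounds. Lemma \ref{lem:principle} gives $n_W\ge r\sqrt{L_t}/8\ge\frac1{48}\sqrt{\kappa_t\chi_W}$. \qed

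\end{document}
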